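# A Globally and Superlinearly Convergent Newton Method for Analytic Monotone Variational Inequalities without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton methods with linearized constraints are known to converge superlinearly at solutions that have Lagrange multipliers and satisfy further regularity conditions. We show that, for real analytic data, neither requirement is needed. We give a Newton method that converges from any starting point on every solvable variational inequality problem with a monotone analytic mapping and convex analytic inequality constraints. After finitely many iterations it solves exactly one linear complementarity problem per iteration, and in exact arithmetic its Q-order of convergence is greater than one. The order depends on the problem and the starting point. Multipliers need not exist, and solutions need not be isolated. The same conclusion holds for $C^\infty$ data under Hölderian error bounds with an arbitrarily small, unknown exponent. If the mapping is strongly monotone, a variant attains an R-order greater than one under the same assumptions on the constraints, with only a locally Lipschitz Jacobian for the mapping. Finally, no deterministic method with boundedly many evaluations per iteration can guarantee superlinear convergence if the error bounds are dropped, or if $C^\infty$ is replaced by a fixed finite smoothness.

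# 1 Introduction

Let $F:R^n\to R^n$ be a monotone mapping, and let
$$S=\{x\in R^n\mid c_i(x)\le0,\ i=1,\dots,m\}$$
be a nonempty set defined by convex functions $c_i:R^n\to R$. The variational inequality problem asks for a point $x^*\in S$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in S.\tag{1}$$

The classical Newton method for (1) linearizes $F$ and keeps $S$, so its subproblems cannot in general be solved finitely. Taji and Fukushima [17] linearized the constraints as well and obtained a method whose steps are finite. Their global convergence theorem assumes strong monotonicity, Slater's condition, bounded iterates and suitably chosen parameters. Their superlinear rate also assumes linear independence of the active constraint gradients, strict complementarity and acceptance of the unit step.

Later work has weakened such conditions considerably. Stabilized subproblems, introduced by Wright [18], give superlinear convergence without a constraint qualification near a primal-dual solution that satisfies a second-order condition [6]; see also [9, 19]. Regularized Newton methods converge superlinearly under Hölderian error bounds whose exponent is large enough [10, 12]. For singular equations, Newton's method can be accelerated at suitably simple singularities [8], and deflation with higher derivatives restores quadratic convergence at isolated roots of polynomial systems [11].

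The theory for linearized constraints still starts from a solution that has multipliers, and the difficulty without them is easy to see. Take $F(x)=x-1$ and the single constraint $x^2\le0$. The solution $0$ has no multiplier, and at any $x\in(0,1)$ the subproblem of [17] returns $x/2$. Loss of strong monotonicity has a similar effect: for $F(x)=x^3$ without constraints, the Newton step returns $2x/3$.

In this paper we prove that finite steps, global convergence and superlinear convergence can be had together on **every solvable problem (1) with real analytic data**. Our method needs no knowledge of problem constants. It uses the same derivatives as [17], and it eventually solves one linear complementarity problem per iteration, with unit step. Its iterates converge to a solution $x^*$ and satisfy
$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^{\rho}\qquad\text{for all large }k,$$
where $\rho>1$ depends on the problem and the starting point. To our knowledge, no such result was available for this class, even for strongly monotone $F$.

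We prove this more generally for $C^\infty$ data that satisfy Hölderian error bounds with any positive exponent (Theorem 4.2). When $F$ is strongly monotone, a variant has R-order greater than one and requires high smoothness only of the constraints (Theorem 4.3). Section 5 shows that neither the smoothness nor the error bounds can be omitted from Theorem 4.2.

The method follows a regularized penalty path, and several of its ingredients are known. Extrapolation along penalty paths goes back to Fiacco and McCormick [7]. Expansions in the square root of the path parameter were used for degenerate linear complementarity problems in [16], and general fractional powers were studied for semidefinite central paths in [1]. The closest antecedent is the power series method of Morgan, Sommese and Wampler [13], which estimates a singular endpoint of an analytic homotopy from a fractional power series with unknown denominator. Our subproblem is of the stabilized type [18], and our damping is a form of Ralph's path search [14].

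Three points are added here. First, for smooth monotone problems, any Hölder rate of convergence of the path forces a fractional expansion to every finite order, although the path need not be analytic. Second, the path parameter can then be reduced superlinearly with a single Newton correction per iteration. Third, a computable test makes it unnecessary to know any of the exponents.

# 2 Preliminaries

Throughout Sections 2–4, $F$ is monotone on $R^n$, the $c_i$ are convex, $S\neq\emptyset$, and $\nabla F$ and $\nabla^2c_i$ exist and are locally Lipschitz. As in [17], $\nabla F$ is the transposed Jacobian and
$$M(x,\lambda)=\nabla F(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x).$$
This matrix is positive semidefinite for $\lambda\ge0$.

Norms are Euclidean. We write $u^+=\max(0,u)$, applied componentwise to vectors, and $P_S$ for the projection onto $S$. The solution set $X^*$ of (1) is closed and convex, and it is the zero set of the natural residual
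$$r(x)=\|x-P_S(x-F(x))\|.$$
If $F$ is strongly monotone, $X^*$ is a singleton. See [5] for these facts.

We say that the problem has *Hölderian error bounds* if for each $\bar x\in X^*$ there are $\kappa,\delta>0$ and $\gamma\in(0,1]$ such that, whenever $\|x-\bar x\|\le\delta$,
$$\operatorname{dist}(x,S)\le\kappa\|c^+(x)\|^\gamma,\tag{2}$$
$$\operatorname{dist}(x,X^*)\le\kappa\,r(x)^\gamma.\tag{3}$$
Either inequality remains true, with another $\kappa$, if $\gamma$ is decreased. Slater's condition gives (2) with $\gamma=1$.

We use two results from real geometry.

**Proposition 2.1** (curve selection [3, Proposition 8.1.13]) *If $z$ lies in the closure of a semialgebraic set $Z$, there is a real analytic curve $\zeta$ on $(-1,1)$ with $\zeta(0)=z$ and $\zeta(u)\in Z$ for $0<u<1$.*

**Proposition 2.2** (Łojasiewicz inequality [2, Theorem 6.4]) *Let $g,h$ be continuous subanalytic functions on a compact ball, and suppose that $g$ vanishes wherever $h$ does. Then $|g|\le\kappa|h|^\gamma$ on the ball for some $\kappa,\gamma>0$.*

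**Lemma 2.1** *Let $\bar x\in X^*$. Inequality (2) holds if the $c_i$ are real analytic. Inequality (3) holds if $F$ and the $c_i$ are real analytic, and also if $F$ is strongly monotone.*

**Proof.** For $\|x-\bar x\|\le2$, the projections of $x$ and $x-F(x)$ onto $S$ lie in a fixed ball. For $\|x-\bar x\|\le1$, the point of $X^*$ nearest to $x$ is a zero of $r$ within distance $2$ of $\bar x$. Hence, on the unit ball about $\bar x$, the functions $\operatorname{dist}(\cdot,S)$, $\|c^+\|$, $\operatorname{dist}(\cdot,X^*)$ and $r$ are defined by first-order formulas in the restrictions of the data to a compact cube. The first two involve only the $c_i$. Functions so defined from restricted analytic functions are subanalytic [4], and Proposition 2.2 applies.

Now let $F$ be strongly monotone with modulus $\mu$, and put $w=P_S(x-F(x))$. The projection inequality and (1) give
$$\langle x-w-F(x)+F(\bar x),\,w-\bar x\rangle\ge0.$$
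Writing $w-\bar x=(x-\bar x)-(x-w)$, we obtain $\mu\|x-\bar x\|\le(1+L)r(x)$, where $L$ is a local Lipschitz constant of $F$. □

The next lemma says that extrapolation from rapidly decreasing nodes is stable.

**Lemma 2.2** *Let $\tau_1,\dots,\tau_p>0$ satisfy $\tau_{l+1}\le\tau_l/2$, and let $0\le\tau\le\tau_p$. Every $R^n$-valued polynomial $\pi$ of degree less than $p$ satisfies*
$$\|\pi(\tau)\|\le32\max_l\|\pi(\tau_l)\|.$$

**Proof.** The Lagrange weight of $\tau_i$ is $\prod_{l\ne i}(\tau_l-\tau)/(\tau_l-\tau_i)$. Put $h=|l-i|$. The absolute value of a factor is at most $1/(1-2^{-h})$ if $l<i$, and at most $2^{-h}/(1-2^{-h})$ if $l>i$. Since $\prod_{h\ge1}(1-2^{-h})>1/4$, the weight is at most $16\cdot2^{-(p-i)}$ in absolute value. Summing over $i$ proves the claim. □

# 3 A merit function and its zeros

Fix a starting point $x^0$ and an integer $a\ge1$, and put
$$K=3a+4.$$
For $0<t\le1$ define
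$$\Phi_t(x)=F(x)+t(x-x^0)+t^{-a}\sum_{i=1}^mc_i^+(x)\nabla c_i(x),\qquad f_t(x)=\|\Phi_t(x)\|.$$
We use $f_t$ as the merit function and suppress its dependence on $a$.

The sum in $\Phi_t$ is the gradient of the convex function $\frac12\|c^+\|^2$. Thus $\Phi_t$ is continuous and strongly monotone with modulus $t$. It has a unique zero $x(t)$, and
$$t\|x-x(t)\|\le f_t(x)\quad\text{for all }x.\tag{4}$$
For $y\in S$, convexity gives $\langle\nabla c_i(x),x-y\rangle\ge c_i(x)$. Therefore
$$\langle F(x)+t(x-x^0),x-y\rangle+t^{-a}\|c^+(x)\|^2\le\langle\Phi_t(x),x-y\rangle\quad\text{for all }x\in R^n,\ y\in S.\tag{5}$$

**Lemma 3.1** *If $t_k\to0$ and $f_{t_k}(x^k)\to0$, where $a\ge1$ may depend on $k$, then every accumulation point of $\{x^k\}$ solves (1).*

**Proof.** Pass to a subsequence converging to $z$. By (5) with any fixed $y\in S$, we have $\|c^+(x^k)\|^2=O(t_k)$, so $z\in S$. Dropping the nonnegative penalty term in (5) and taking limits gives $\langle F(z),z-y\rangle\le0$ for all $y\in S$. □

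Linearizing the mapping and the constraints at $x$ gives the model
$$\Psi_t(x;d)=F(x)+t(x+d-x^0)+M(x,\bar\lambda)^Td+t^{-a}\sum_{i=1}^m\big(c_i(x)+\langle\nabla c_i(x),d\rangle\big)^+\nabla c_i(x),$$
where $\bar\lambda=t^{-a}c^+(x)$. It satisfies $\Psi_t(x;0)=\Phi_t(x)$ and is strongly monotone in $d$ with modulus $t$.

**Lemma 3.2** *For each ball $B$ there is a constant $L$ such that, for $x,x+d\in B$ and $0<t\le1$,*
$$\|\Phi_t(x+d)-\Phi_t(x)\|\le Lt^{-a}\|d\|,\qquad\|\Phi_t(x+d)-\Psi_t(x;d)\|\le Lt^{-a}\|d\|^2.$$

**Proof.** The first inequality holds because $F$ and $c_i^+\nabla c_i$ are Lipschitz on $B$. In the second, $F$ contributes $O(\|d\|^2)$, and the $i$th constraint contributes $t^{-a}$ times
$$\begin{aligned}&\big[c_i^+(x+d)-(c_i(x)+\langle\nabla c_i(x),d\rangle)^+\big]\nabla c_i(x)\\&\quad+\big[c_i^+(x+d)-c_i^+(x)\big]\big[\nabla c_i(x+d)-\nabla c_i(x)\big]\\&\quad+c_i^+(x)\big[\nabla c_i(x+d)-\nabla c_i(x)-\nabla^2c_i(x)d\big].\end{aligned}$$
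Each of these terms is $O(\|d\|^2)$, since $u\mapsto u^+$ is nonexpansive. □

For a step size $\alpha\in(0,1]$, our *subproblem* is to find the unique $d$ with
$$\Psi_t(x;d)=(1-\alpha)\Phi_t(x).\tag{6}$$
Equivalently, we seek $(d,\lambda)$ such that
$$\begin{aligned}&F(x)+t(x-x^0)+\big(M(x,\bar\lambda)+tI\big)^Td+\sum_{i=1}^m\lambda_i\nabla c_i(x)=(1-\alpha)\Phi_t(x),\\&0\le\lambda_i\ \perp\ t^a\lambda_i-c_i(x)-\langle\nabla c_i(x),d\rangle\ge0,\qquad i=1,\dots,m.\end{aligned}$$
For $\alpha=1$ this is the subproblem of [17] with regularizing terms added. Eliminating $d$ leaves an $m\times m$ linear complementarity problem with a positive definite matrix, which Lemke's method solves finitely.

**Procedure Newton$(y,t)$.** Start with $x:=y$.

1. Solve (6) for $\alpha=1,\frac12,\frac14,\dots$ until $f_t(x+d)\le(1-\alpha/2)f_t(x)$. Set $x:=x+d$.
2. If $f_t(x)\le t^{K+1}$, return $x$. Otherwise go to 1.

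**Proposition 3.1** *(a) The procedure solves finitely many subproblems and returns a point $x$ with $\|x-x(t)\|\le t^K$.*

*(b) Let $B$ and $L$ be as in Lemma 3.2, and let $C>0$. There is $\bar t>0$, depending only on $a$, $L$ and $C$, with the following property. If $t\le\bar t$, $B$ contains the unit ball about $x(t)$, and $\|y-x(t)\|\le Ct^{K-1/3}$, then the procedure solves exactly one subproblem.*

**Proof.** Strong monotonicity of the model gives $\|d\|\le\alpha f_t(x)/t$. By Lemma 3.2, on a ball containing $x$ and $x+d$,
$$f_t(x+d)\le(1-\alpha)f_t(x)+Lt^{-a-2}\alpha^2f_t(x)^2.\tag{7}$$

(a) The merit function does not increase along accepted steps. By (4), all trial points therefore lie within $2f_t(y)/t$ of $x(t)$, and one constant $L$ serves for all of them. By (7), a step is accepted whenever $2L\alpha f_t(y)\le t^{a+2}$. The accepted step sizes are thus bounded away from zero, and $f_t$ decreases geometrically until the procedure stops. The error bound follows from (4).

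(b) For small $t$ we have $y\in B$ and $f_t(y)\le LCt^{K-a-1/3}$. The step $d$ for $\alpha=1$ tends to zero with $t$, so $y+d\in B$ as well. Since $K=3a+4$, inequality (7) gives both
$$f_t(y+d)\le L^2Ct^{a+5/3}f_t(y)\qquad\text{and}\qquad f_t(y+d)\le L^3C^2t^{K+4/3}.$$
For small $t$, the unit step is accepted and the stopping test is met. □

We next study the path $x(t)$. The estimates $t^{-a}c^+(x(t))$ of the multipliers may be unbounded, so we argue in the primal space alone.

**Proposition 3.2** *Suppose that $X^*\ne\emptyset$, and that (2) and (3) hold at the solution $\bar x$ nearest to $x^0$. If $a\ge4/\gamma$, then*
$$\|x(t)-\bar x\|=O(t^{\gamma/4})\quad\text{as }t\to0.$$

**Proof.** Write $x=x(t)$, $e=\|x-\bar x\|$ and $v=\|c^+(x)\|$. Put $\sigma=\delta/(\delta+e)$ and $x'=\bar x+\sigma(x-\bar x)$. Then $\|x'-\bar x\|\le\delta$, and $\|c^+(x')\|\le v$ by convexity. From (1) and (2),
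$$\sigma\langle F(\bar x),x-\bar x\rangle=\langle F(\bar x),x'-\bar x\rangle\ge\langle F(\bar x),x'-P_S(x')\rangle\ge-\kappa\|F(\bar x)\|v^\gamma.$$
By monotonicity, $\langle F(x),x-\bar x\rangle\ge-Av^\gamma$, where $A=C_0(1+e)$ and $C_0\ge1$ is independent of $t$.

Since $u^\gamma\le1+u$ for $u\ge0$, and $t^{a\gamma/2}\le t^2$, we have
$$Av^\gamma\le At^2\big(1+t^{-a/2}v\big)\le2A^2t^2+\tfrac12t^{-a}v^2.$$
Inequality (5) with $y=\bar x$, divided by $t$, now yields
$$e^2+\langle\bar x-x^0,x-\bar x\rangle+\tfrac12t^{-a-1}v^2\le2C_0^2(1+e)^2t.\tag{8}$$
Hence $e$ stays bounded as $t\to0$, and $v=O(t^{a/2})$.

By Lemma 3.1, every accumulation point $z$ of $x(t)$ as $t\to0$ lies in $X^*$. The choice of $\bar x$ gives
$$\langle\bar x-x^0,z-\bar x\rangle\ge0\quad\text{for all }z\in X^*,\tag{9}$$
so (8) forces $z=\bar x$. Thus $x(t)\to\bar x$, and (2) and (3) apply at $x(t)$ for small $t$. In particular, $\operatorname{dist}(x,S)=O(t^2)$.

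Let $w=P_S(x-F(x))$, which is bounded. We have
$$r(x)^2=\langle F(x),x-w\rangle+\langle x-F(x)-w,\,x-P_S(x)\rangle+\langle x-F(x)-w,\,P_S(x)-w\rangle.$$
The first term is at most $O(t)$ by (5) with $y=w$. The second is $O(t^2)$, and the third is nonpositive. Therefore (3) gives $\operatorname{dist}(x,X^*)=O(t^{\gamma/2})$. Finally, (8) and (9) imply
$$e^2\le\|\bar x-x^0\|\operatorname{dist}(x,X^*)+O(t)=O(t^{\gamma/2}).\qquad\square$$

The next proposition turns any Hölder rate, even one known only along a sequence, into an expansion of the whole path.

**Proposition 3.3** *Let $F$ and the $c_i$ be $C^\infty$, and let $a\ge1$ be any integer. Suppose that $\|x(t_k)-z\|=O(t_k^\theta)$ for some $z\in R^n$, some $\theta>0$ and some sequence $t_k\to0$. Then there are an integer $q\ge1$ and an $R^n$-valued polynomial $\pi_*$ of degree less than $Kq$ such that $\pi_*(0)=z$ and*
$$x(t)=\pi_*(t^{1/q})+O(t^K)\quad\text{as }t\to0.\tag{10}$$

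**Proof.** Choose an integer $h>1/\theta$ and put $N=h(K+a+2)$. Define $\tilde\Phi_t$ in the same way as $\Phi_t$, with $F$ and the $c_i$ replaced by their Taylor polynomials of degree $N$ at $z$. The resulting errors in $F$, $c_i$ and $\nabla c_i$ are $O(\|x-z\|^N)$. If $\|x-z\|\le t^{1/h}$, the difference between $\Phi_t(x)$ and $\tilde\Phi_t(x)$ is therefore $O(t^{N/h-a})=O(t^{K+2})$. So, for small $t$,
$$\|\Phi_t(x)-\tilde\Phi_t(x)\|\le t^{K+1}\quad\text{whenever }\|x-z\|\le t^{1/h}.\tag{11}$$

Consider the semialgebraic set
$$Z=\{(t,x)\mid0<t\le1,\ \|x-z\|^{h}\le t,\ \|\tilde\Phi_t(x)\|\le t^{K+1}\}.$$
By (11), it contains $(t_k,x(t_k))$ for all large $k$. Hence $(0,z)$ lies in its closure, and Proposition 2.1 gives an analytic curve $(t(u),\xi(u))$ through $(0,z)$ that lies in $Z$ for $u>0$.

Write $t(u)=u^qw(u)$ with $q\ge1$ and $w(0)>0$. The substitution $\tau=u\,w(u)^{1/q}$ is an analytic change of parameter near zero. We may thus assume that the curve is $(\tau^q,\xi(\tau))$, with $\xi$ analytic and $\xi(0)=z$.

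For all small $t>0$, (11) and the definition of $Z$ give $f_t(\xi(t^{1/q}))\le2t^{K+1}$. By (4),
$$\|x(t)-\xi(t^{1/q})\|\le2t^K.$$
Take for $\pi_*$ the Taylor polynomial of $\xi$ of degree $Kq-1$. □

**Remark 3.1** The Taylor polynomials need not be monotone or convex, and $\tilde\Phi_t$ need not have a zero. They only supply a curve of approximate zeros. Monotonicity of the original problem, through (4), places the true path near that curve.

# 4 Superlinearly convergent Newton method

Suitable integers $a$ and $q$ are not known in advance. The algorithm therefore runs in stages and tries one pair in each stage. Fix any sequence $(a_j,q_j)$, $j\ge1$, in which every pair of positive integers occurs infinitely often.

## Algorithm

**Step 0** Choose $x^0\in R^n$. If $x^0\in S$ and $F(x^0)=0$, stop. Otherwise set $k:=0$ and $j:=1$.

**Step 1** (Start of stage $j$.) Set $(a,q):=(a_j,q_j)$ and
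$$K:=3a+4,\quad p:=Kq,\quad\rho:=1+\frac1{6p^2},\quad s:=6p^2+j,\quad k_0:=k.$$

**Step 2** Set $\tau_{k+1}:=2^{-s}$ and $t_{k+1}:=\tau_{k+1}^q$. If $k<k_0+p$, set $y:=x^k$. Otherwise let $\pi$ be the polynomial of degree less than $p$ with
$$\pi(\tau_l)=x^l,\qquad l=k-p+1,\dots,k,$$
and set $y:=\pi(\tau_{k+1})$.

**Step 3** Set $x^{k+1}:=\text{Newton}(y,t_{k+1})$.

**Step 4** The iteration *fails* if $k\ge k_0+p$ and either Step 3 solved more than one subproblem or $\|x^{k+1}-x^k\|^2>\tau_{k+1}$. Set $k:=k+1$. After a failure, set $j:=j+1$ and go to Step 1. Otherwise set $s:=\lceil\rho s\rceil$ and go to Step 2.

If the algorithm stops in Step 0, then $x^0$ is a solution. We exclude this case from now on.

Within a stage, each update increases $s$ by at least one and multiplies it by a factor between $\rho$ and $1+1/(3p^2)$. Hence $p$ updates multiply $s$ by at most $e^{1/(3p)}\le(1-1/(3p))^{-1}$. For indices belonging to stage $j$, it follows that
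$$\tau_l\le2^{-j},\qquad\tau_{l+1}\le\min(\tau_l/2,\ \tau_l^\rho),\tag{12}$$
$$t_l^K=\tau_l^p\le\tau_{l'}^{\,p-1/3}\le t_{l'}^{K-1/3}\qquad\text{for }l\le l'\le l+p.\tag{13}$$

The first theorem uses only the standing assumptions of Section 2.

**Theorem 4.1** *Each iteration solves finitely many subproblems, and every accumulation point of $\{x^k\}$ solves (1). In particular, $\|x^k\|\to\infty$ if (1) has no solution. If $F$ is strongly monotone, then $\{x^k\}$ converges to the unique solution.*

**Proof.** Finiteness is Proposition 3.1(a). By (12), $t_k\to0$ whether the number of stages is finite or infinite. Since $f_{t_k}(x^k)\le t_k$, Lemma 3.1 applies. If $F$ is strongly monotone with modulus $\mu$, then (5) gives, for any fixed $y\in S$ and all $k\ge1$,
$$\mu\|x^k-y\|\le\|F(y)\|+\|y-x^0\|+1.$$
The sequence is then bounded and has only one accumulation point. □

We now prove the main result.

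**Theorem 4.2** *Suppose that (1) has a solution and that one of the following holds:*

*(a) $F$ and the $c_i$ are real analytic;*

*(b) $F$ and the $c_i$ are $C^\infty$, and the problem has Hölderian error bounds.*

*Then, for any $x^0$, the algorithm has only finitely many stages, and $\{x^k\}$ converges to a solution $x^*$. For all large $k$, the iteration solves exactly one subproblem, accepts the unit step, and satisfies*
$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^\rho,\tag{14}$$
*where $C$ is a constant and $\rho>1$ is the parameter of the last stage.*

**Proof.** By Lemma 2.1, it suffices to treat case (b).

*The number of stages is finite.* Let $\bar x$ be the solution nearest to $x^0$, and fix an integer $a\ge4/\gamma$. Propositions 3.2 and 3.3 give an integer $q$ and a polynomial $\pi_*$ of degree less than $p=Kq$ such that (10) holds and $\pi_*(0)=\bar x$.

If there were infinitely many stages, this pair $(a,q)$ would be used in stages with arbitrarily large index $j$. We show that no iteration of such a stage fails when $j$ is large. The constants in the following estimates are independent of $j$ and $k$.

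By Proposition 3.1(a) and (10), every iterate produced in the stage satisfies
$$\|x^l-\pi_*(\tau_l)\|=O(\tau_l^p).\tag{15}$$
Let $k\ge k_0+p$, and write $\tau=\tau_{k+1}$ and $t=t_{k+1}$. Apply Lemma 2.2 to $\pi-\pi_*$. Together with (10) and (13), this gives
$$\|y-x(t)\|=O(\tau_{k-p+1}^p)=O(t^{K-1/3}).$$
For large $j$, the parameter $t$ is small and $x(t)$ is close to $\bar x$. By Proposition 3.1(b), Step 3 solves exactly one subproblem.

Moreover, $\|x^l-\bar x\|=O(\tau_l)$ by (15). Hence (13) gives
$$\|x^{k+1}-x^k\|=O(\tau_k)=O(\tau^{2/3}),$$
which is at most $\tau^{1/2}$ for large $j$. So no iteration of the stage fails, a contradiction.

*The iterates converge.* From now on, $a,q,K,\rho$ and $x(t)$ refer to the last stage. Its pair need not be the one chosen above. Since no iteration of this stage fails, all but its first $p$ iterations solve one subproblem, necessarily with $\alpha=1$, and satisfy $\|x^{k+1}-x^k\|\le\tau_{k+1}^{1/2}$. By (12), the sequence converges to a point $x^*$, and for large $k$
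$$\|x^k-x^*\|\le\sum_{l>k}\tau_l^{1/2}\le3\tau_k^{1/2}.\tag{16}$$
By Theorem 4.1, $x^*\in X^*$.

*The Q-order is at least $\rho$.* We have $\|x^k-x(t_k)\|\le t_k^K$, so (16) gives $\|x(t_k)-x^*\|=O(t_k^{1/(2q)})$. Proposition 3.3 therefore applies with $z=x^*$. It shows that $x(t)-x^*$ is a finite sum of positive rational powers of $t$ with vector coefficients, plus a remainder $O(t^K)$.

This sum is not zero. Indeed, since $x^*\in S$, Lemma 3.2 gives, for small $t$,
$$Lt^{-a}\|x(t)-x^*\|\ge\|\Phi_t(x^*)\|=\|F(x^*)+t(x^*-x^0)\|.$$
By Step 0, the vectors $F(x^*)$ and $x^*-x^0$ do not both vanish. Hence $\|x(t)-x^*\|$ is at least a positive multiple of $t^{a+1}$ for small $t$.

Since $a+1<K$, there are $b>0$ and $\omega\in(0,a+1]$ with $\|x(t)-x^*\|=(b+o(1))t^\omega$. Consequently,
$$\|x^k-x^*\|=(b+o(1))\,t_k^\omega.$$
Together with $t_{k+1}\le t_k^\rho$, this proves (14). □

**Remark 4.1** By (16), accuracy $\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ subproblems and evaluations in total, with constants depending on the problem and on $x^0$. Derivatives of high order appear only in the analysis. The algorithm uses $F$, $\nabla F$, $c_i$, $\nabla c_i$ and one combination of the constraint Hessians per Newton step.

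When $F$ is strongly monotone, as in [17], its higher smoothness can be dispensed with. The idea is to linearize the constraints near the path, but to linearize $F$ at the extrapolated limit of the path. Put
$$F_u(x)=F(u)+\nabla F(u)^T(x-u).$$
The *modified algorithm* differs from the original in three places.

- At the end of Step 1, compute $u:=\text{Newton}(x^k,2^{-sqj})$, using $F$.
- In Step 2, if $k\ge k_0+p$, also set $u:=\pi(0)$.
- In Step 3, use $F_u$ in place of $F$.

**Theorem 4.3** *Let $F$ be strongly monotone with a locally Lipschitz Jacobian, and let $x^*$ be the solution of (1). Suppose that the $c_i$ are real analytic or, more generally, that they are $C^\infty$ and satisfy (2) at $x^*$. Then, for any $x^0$, the modified algorithm eventually solves exactly one subproblem per iteration, and there are $\beta>0$ and $\rho>1$ such that*
$$\|x^k-x^*\|\le\exp(-\beta\rho^k)\quad\text{for all large }k.$$

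**Proof.** Every $F_u$ is strongly monotone with the modulus $\mu$ of $F$. The affine mapping $F_{x^*}$ defines a variational inequality over $S$ with the same solution $x^*$. By Lemma 2.1, (2) and (3) hold for both $F$ and $F_{x^*}$ with a common exponent $\gamma$. Fix an integer $a\ge4/\gamma$.

Let $x_u(t)$ be the path for $F_u$, and put $\xi(t)=x_{x^*}(t)$. By Propositions 3.2 and 3.3, $\xi$ has an expansion (10) with some $q$ and with $\pi_*(0)=x^*$. In particular, $\|\xi(t)-x^*\|=O(\tau)$, where $\tau=t^{1/q}$. For $u$ near $x^*$ and small $t$, strong monotonicity gives
$$\|x_u(t)-\xi(t)\|\le\mu^{-1}\|F_u(\xi(t))-F_{x^*}(\xi(t))\|=O\big(\|u-x^*\|^2+\tau\|u-x^*\|\big).\tag{17}$$

Consider a stage with this pair $(a,q)$ and a large index $j$. We prove by induction that its iterates satisfy
$$\|x^l-\xi(t_l)\|\le2t_l^K.\tag{18}$$
Write $\tau=\tau_{k+1}$ and $t=t_{k+1}$. We first check that the point $u$ used in Step 3 satisfies
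$$\|u-x^*\|=O(\tau^{p-1/3}),\tag{19}$$
with a constant independent of $j$ and $k$.

If $k<k_0+p$, then $u$ was computed at the parameter $t_{k_0+1}^{\,j}$. Propositions 3.1(a) and 3.2, applied to $F$, give $\|u-x^*\|=O(t_{k_0+1}^{\,j\gamma/4})$. For large $j$ this is at most $t_{k_0+1}^K$, and (13) gives (19).

If $k\ge k_0+p$, the induction hypothesis gives (15) at the interpolation nodes. Lemma 2.2, applied to $\pi-\pi_*$ at $0$ and at $\tau$, together with (13), yields both (19) and
$$\|y-\xi(t)\|=O(t^{K-1/3}).\tag{20}$$

In either case, (17) and (19) give $\|x_u(t)-\xi(t)\|=O(\tau^{p+2/3})$, which is at most $t^K$ for large $j$. Since $\|x^{k+1}-x_u(t)\|\le t^K$, this proves (18) for $l=k+1$.

For $k\ge k_0+p$, (20) now gives $\|y-x_u(t)\|=O(t^{K-1/3})$. The constant of Lemma 3.2 is uniform over the mappings $F_u$ with $u$ near $x^*$, so Proposition 3.1(b) shows that one subproblem suffices. Since (18) implies (15), the step length test is passed as in Theorem 4.2. No iteration of this stage fails, and hence there are only finitely many stages.

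In the last stage, the iterates converge to a point $z$ and satisfy (16) with $z$ in place of $x^*$. Lemma 2.2, applied to $\pi-z$, shows that the points $u$ also converge to $z$. Thus $F(x^{k+1})-F_u(x^{k+1})\to0$, and the merit function formed with $F$ tends to zero along the iterates. Lemma 3.1 gives $z=x^*$. The rate follows from (12) and (16). □

# 5 Necessity of the assumptions

By a *local method* we mean a deterministic rule that produces points $y^1,y^2,\dots$, each depending only on the germs of the data at the preceding points. Such a method may use all derivatives that exist and any amount of computation. The sequence lists its iterates together with all other points at which it evaluates the data. The proof below uses nested intervals, as do the classical lower bounds for root finding [15].

**Theorem 5.1** *Let a local method and an integer $N\ge3$ be given. Each of the following classes contains a problem with $n=m=1$ and a unique solution $z$ such that $|y^k-z|\ge\beta^k$ for some $\beta>0$ and all $k$:*

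*(a) $F(x)=x$, $c_1$ is convex and $C^N$, and (2) and (3) hold;*

*(b) $F(x)=x$, and $c_1$ is convex and $C^\infty$;*

*(c) $F$ is monotone and $C^N$, $c_1\equiv-1$, and (2) and (3) hold.*

*Hence no local method with boundedly many evaluations per iteration is R-superlinearly convergent throughout any of these classes.*

**Proof.** Fix an even integer $\ell\ge N+2$. Let $\chi:R\to[0,1]$ be a $C^\infty$ function that equals $1$ on $[-\frac12,\frac12]$ and has support in $(-1,1)$. For $0<\eta\le\frac14$ put
$$h_\pm(u)=(1-\chi(u))u^\ell+\chi(u)(u\mp\eta)^\ell.$$
These functions are convex on $[-\frac12,\frac12]$. For $\frac12\le|u|\le1$ we have $h_\pm''(u)=\ell(\ell-1)u^{\ell-2}+O(\eta)$. Fix $\eta$ so small that both functions are convex on $R$, and put $\beta=\eta/2$.

We shall construct a convex function $g\ge0$ with a unique zero. We take $c_1=g$ in case (a), $c_1=\psi\circ g$ in case (b), and $F=g'$ in case (c). Here $\psi(v)=\int_0^ve^{-1/w}dw$ for $v>0$, and $\psi(v)=0$ otherwise. In each case, the germs of $g$ determine those of the data.

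Start with $g_0(x)=x^\ell$ and $z_0=0$. Suppose that $g_k$ is smooth and convex, that it equals $(x-z_k)^\ell$ on $I_k=[z_k-\beta^k,z_k+\beta^k]$, and that $y^1,\dots,y^k\notin I_k$. Let $y^{k+1}$ be the next point produced for $g_k$. Choose the sign in $z_{k+1}=z_k\pm\eta\beta^k$ so that
$$|y^{k+1}-z_{k+1}|\ge\eta\beta^k=2\beta^{k+1}.$$
With the same sign, define
$$g_{k+1}(x)=\beta^{k\ell}h_\pm\big((x-z_k)/\beta^k\big)\ \text{ on }I_k,\qquad g_{k+1}=g_k\ \text{ elsewhere}.$$
The two formulas agree near the endpoints of $I_k$, so $g_{k+1}$ is smooth and convex. The interval $I_{k+1}$ lies in the middle half of $I_k$, where $g_{k+1}(x)=(x-z_{k+1})^\ell$. This completes the induction.

The intervals shrink to a point $z$, and the $g_k$ converge pointwise to a convex function $g$ with $g(z)=0$. Since $g=g_k$ outside $I_k$, the method produces the same points $y^k$ for $g$. They satisfy $|y^k-z|\ge\beta^k$.

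On $I_k\setminus I_{k+1}$ we have $|x-z|\le2\beta^k$ and
$$g(x)\ge\beta^{(k+1)\ell},\qquad|g^{(i)}(x)|\le C_i\beta^{k(\ell-i)}\quad(i\ge0),\tag{21}$$
with $C_i$ independent of $k$. Thus $z$ is the only zero of $g$. The derivatives of order less than $\ell$ tend to zero at $z$, so $g\in C^{\ell-1}$. Also $g(x)\ge(\beta/2)^\ell|x-z|^\ell$ on $I_0$.

In case (a), this gives (2) with $\gamma=1/\ell$, and (3) holds because $r(x)=|x-z|$.

In case (c), (2) is trivial. Convexity gives $r(x)=|g'(x)|\ge g(x)/|x-z|$, which yields (3).

In case (b), $\psi$ is smooth, convex and nondecreasing, so $\psi\circ g$ is convex, and its only zero is $z$. All derivatives of $\psi$ vanish at zero. By (21) and the chain rule, every derivative of $\psi\circ g$ tends to zero at $z$. Hence $\psi\circ g\in C^\infty$. □

# 6 Concluding remarks

For monotone variational inequalities with analytic data and convex inequality constraints, the existence of a solution is enough for global and Q-superlinear convergence with linearized constraints. Taking $F=\nabla\varphi$ covers every convex program with analytic objective $\varphi$ and analytic constraints on $R^n$ whose minimum is attained. Subproblem (6) is then a strongly convex quadratic program, so the algorithm is a successive quadratic programming method that converges superlinearly even when the Karush–Kuhn–Tucker system has no solution.

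These results are asymptotic and assume exact arithmetic. We have no bound on the work done before the last stage, the order $\rho$ may be very close to one, and the subproblems become ill-conditioned as $t\to0$. We therefore make no claim of practical efficiency. It remains open whether a method using the same derivatives can attain, on all solvable analytic problems, an order greater than one that depends only on $n$ and $m$.

# References

[1] S. Basu and A. Mohammad-Nezhad, On the Complexity of Analyticity in Semi-Definite Optimization, *Advances in Applied Mathematics* 156 (2024).

[2] E. Bierstone and P. D. Milman, Semianalytic and Subanalytic Sets, *Publications Mathématiques de l'IHÉS* 67 (1988) 5-42.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] L. van den Dries and C. Miller, Geometric Categories and O-Minimal Structures, *Duke Mathematical Journal* 84 (1996) 497-540.

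[5] F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[6] D. Fernández and M. Solodov, Stabilized Sequential Quadratic Programming for Optimization and a Stabilized Newton-Type Method for Variational Problems, *Mathematical Programming* 125 (2010) 47-73.

[7] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[8] A. Griewank, On Solving Nonlinear Equations with Simple Singularities or Nearly Singular Solutions, *SIAM Review* 27 (1985) 537-563.

[9] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, 2014.

[10] C.-p. Lee and S. J. Wright, Revisiting Superlinear Convergence of Proximal Newton-Like Methods to Degenerate Solutions, arXiv:2602.10470, 2026.

[11] A. Leykin, J. Verschelde and A. Zhao, Newton's Method with Deflation for Isolated Singularities of Polynomial Systems, *Theoretical Computer Science* 359 (2006) 111-122.

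[12] B. S. Mordukhovich, X. Yuan, S. Zeng and J. Zhang, A Globally Convergent Proximal Newton-Type Method in Nonsmooth Convex Optimization, *Mathematical Programming* 198 (2023) 899-936.

[13] A. P. Morgan, A. J. Sommese and C. W. Wampler, A Power Series Method for Computing Singular Solutions to Nonlinear Analytic Systems, *Numerische Mathematik* 63 (1992) 391-409.

[14] D. Ralph, Global Convergence of Damped Newton's Method for Nonsmooth Equations via the Path Search, *Mathematics of Operations Research* 19 (1994) 352-389.

[15] K. Sikorski, Bisection Is Optimal, *Numerische Mathematik* 40 (1982) 111-117.

[16] J. Stoer, M. Wechs and S. Mizuno, High Order Infeasible-Interior-Point Methods for Solving Sufficient Linear Complementarity Problems, *Mathematics of Operations Research* 23 (1998) 832-862.

[17] K. Taji and M. Fukushima, A Globally Convergent Newton Method for Solving Variational Inequality Problems with Inequality Constraints, manuscript, Nara Institute of Science and Technology, September 1994.

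[18] S. J. Wright, Superlinear Convergence of a Stabilized SQP Method to a Degenerate Solution, *Computational Optimization and Applications* 11 (1998) 253-275.

[19] Y. Wu, Y. Wang and Y. Hu, On Primal Superlinear Convergence of Stabilized Sequential Quadratic Programming, arXiv:2611.36313, 2026.
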